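# A SHORT PROOF OF THE CONSISTENCY THEOREM FOR NL-MEANS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic optimality of the NL-means algorithm rests on a theorem of Roussas: for a stationary, strongly mixing sequence, under moment and Lipschitz assumptions, the kernel regression estimate converges almost surely and uniformly on a compact set where the density is bounded below. We prove this theorem, as stated by Buades, Coll, and Morel, from one elementary martingale inequality. The proof needs no block sums, no coupling, no variance estimate for dependent sums, and no separate truncation argument. The admissible bandwidths and norming factors are explicit. Summable mixing coefficients give a polynomial rate for slowly decreasing polynomial bandwidths, without the blocking hypothesis of the original statement. Coefficients decreasing faster than every power give the rate of the independent case up to a factor $n^\varepsilon$.

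**Key words.** nonlocal means, nonparametric estimation, strong mixing, martingales

**AMS subject classifications.** 62G08, 62G20, 62H35

## 1. Introduction.

**1.1. Windows and averages.** A small window of a natural image usually resembles many other windows of the same image. The NL-means algorithm of Buades, Coll, and Morel [4] uses this fact to remove noise: it replaces each grey level by an average of the grey levels having similar surroundings.

In the statistical model of [4], $Y_i\in\mathbb R$ is the value observed at the $i$th pixel, and $X_i\in\mathbb R^p$ lists the values around it, the center being excluded. The sequence $Z_i=(X_i,Y_i)$ is stationary, each term being distributed as $(X,Y)$, and $X$ has a density $f$. Given a kernel $K\ge0$, a bandwidth $h_n>0$, and a real function $\phi$, set

$$\hat f_n(x)=\frac1{nh_n^p}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big),\qquad R_n(x)=\frac1{nh_n^p}\sum_{i=1}^n\phi(Y_i)K\Big(\frac{X_i-x}{h_n}\Big).$$

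The ratio $r_n=R_n/\hat f_n$ is the Nadaraya–Watson estimate of $r(x)=E[\phi(Y)\mid X=x]$. NL-means corresponds to a Gaussian kernel and $\phi(y)=y$.

**1.2. The conditional expectation theorem.** Theorem 5.5 of [4], quoted there from Roussas [14], asserts that

$$\psi_n\sup_{x\in J}|r_n(x)-r(x)|\to0\quad\text{a.s.}\tag{1.1}$$

for positive norming factors $\psi_n$, where $J$ is a compact set on which $f$ is bounded below. Its hypotheses (H1)–(H8) are recalled in the appendix. They allow kernels with unbounded support and require of $\phi(Y)$ only a moment of some order $s>1$.

The statement in [4] specifies neither $h_n$ nor $\psi_n$, and both must be restricted for (1.1) to hold. We prove it with explicit conditions on these sequences (Theorem 3.1 and Corollary 3.2).

**1.3. Which proofs to compare.** We know of three approaches to results of this kind.

1. *Blocking.* One truncates $\phi(Y)$, cuts the sample into blocks, estimates the variance of a block sum, and compares the blocks with independent ones. Hypotheses (H2) and (H3) are designed for this scheme. Hansen [7] follows it using an inequality of Liebscher [8], which derives from a coupling theorem of Rio [12]. It remains in use in recent work [9].
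2. *Fourier inversion* (Bierens [3]). This is short, but it requires second moments and a kernel with integrable Fourier transform, and it gives convergence in probability.
3. *Conditioning on the immediate past* (see, e.g., Rosa and Nogueira [13]). This produces a martingale, but it requires assumptions on conditional densities which are not among (H1)–(H8).

We condition instead on the past at distance $m$, and the ingredients have precedents. Martingales along residue classes modulo $m$ are used for bounded losses in learning theory by Agarwal and Duchi [2] and by Abélès, Clerico, and Neu [1]. These are the closest arguments we know. Dedecker and Merlevède [6] replace coupling by a martingale approximation of blocks. Limiting large values inside an exponential is an idea of Catoni [5], combined with Ville's inequality by Wang and Ramdas [16]. Our contribution is to join these devices into one inequality, Lemma 2.2, which handles dependence and heavy tails together and suffices for (1.1).

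**1.4. What is left.** As in [4], the pixels form a mixing sequence; two-dimensional notions of mixing are not considered. Under further assumptions, in particular on joint densities, Hansen [7] obtains the stochastic error of the independent case with no loss. We do not recover that refinement. Finally, our reference statement is the one in [4]. The original text of [14] was not available to us, so we do not claim a term-by-term comparison with its conditions on $h_n$ and $\psi_n$. The strength of our rates is discussed in section 4.2.

**1.5. Plan of the paper.** Section 2 proves the martingale inequality. Section 3 deduces the consistency theorem and applies it to NL-means. Section 4 compares the proof and its rates with the blocking method.

## 2. A martingale inequality.

Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, with $\mathcal F_i$ trivial for $i\le0$, and let

$$\beta(m)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\mathcal F_k,\ B\in\sigma(Z_j,\ j\ge k+m)\big\}.$$

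We keep the letter used in [4], although this nonincreasing sequence is Rosenblatt's strong mixing coefficient. The exponent $s>1$ is fixed, $\|\cdot\|_s$ is the $L^s$ norm, and

$$\gamma=1-1/s,\qquad q=\min(s,2).$$

Besides the Borel–Cantelli lemma, the paper uses two textbook results.

- *Ville's inequality.* A nonnegative martingale $(M_k)$ of mean 1 satisfies $P(\sup_kM_k\ge e^u)\le e^{-u}$.
- *Birkhoff's theorem.* The averages of an integrable stationary sequence converge a.s. to a finite limit. In particular, they are a.s. bounded.

**2.1. Prediction from the remote past.** Mixing enters only through the following classical estimate [10, 11].

LEMMA 2.1. *If $\eta\in L^s$ is a function of $Z_i$, then*

$$E\big|E[\eta\mid\mathcal F_{i-m}]-E\eta\big|\le\frac4\gamma\,\beta(m)^\gamma\|\eta\|_s.$$

*Proof.* Suppose first that $\eta\ge0$ and $\|\eta\|_s=1$. With $A=\{E[\eta\mid\mathcal F_{i-m}]>E\eta\}$, the left-hand side equals

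$$2\,\mathrm{Cov}(1_A,\eta)=2\int_0^\infty\mathrm{Cov}(1_A,1_{\{\eta>v\}})\,dv\le2\int_0^\infty\min(\beta(m),v^{-s})\,dv=\frac2\gamma\,\beta(m)^\gamma.$$

In general, rescale and apply this to the positive and negative parts of $\eta$. □

**2.2. Deviation of the partial sums.** The next lemma bounds a dependent sum by quantities which need only first moment estimates.

LEMMA 2.2. *Let $(Z_i)$ be stationary, let $\xi_i=g(Z_i)\in L^s$, and fix an integer $m\ge1$ and $u>0$. There are random variables $D_i\ge0$ with $ED_i\le\frac8\gamma\beta(m)^\gamma\|\xi_1\|_s$ such that, with probability at least $1-me^{-u}$, for all $n$ simultaneously,*

$$\sum_{i=1}^n(\xi_i-E\xi_i)\le mu+nE|\xi_1|^q+\sum_{i=1}^n|\xi_i|^s+\sum_{i=1}^nD_i.\tag{2.1}$$

*Proof.* Set $\eta_i=e^{\min(\xi_i,1)}-1$. Then

$$|\eta_i|\le2|\xi_i|\qquad\text{and}\qquad\eta_i\le\xi_i+|\xi_i|^q.$$

Indeed, $\xi_i\le\eta_i\le\xi_i+\xi_i^2$ when $|\xi_i|\le1$, while $\eta_i=e-1$ when $\xi_i>1$, and $-1<\eta_i<0$ when $\xi_i<-1$. Let $\bar\eta_i=E[\eta_i\mid\mathcal F_{i-m}]$ and $D_i=|\bar\eta_i-E\eta_i|$. Lemma 2.1 gives the bound on $ED_i$.

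The ratio $(1+\eta_i)/(1+\bar\eta_i)$ is positive and $\mathcal F_i$-measurable, and its conditional mean given $\mathcal F_{i-m}$ is 1. Along each residue class modulo $m$, the successive products of these ratios therefore form a martingale of mean 1. By Ville's inequality, with probability at least $1-me^{-u}$, none of these $m$ martingales ever exceeds $e^u$. Multiplying them, we get for all $n$

$$\sum_{i=1}^n\log(1+\eta_i)\le mu+\sum_{i=1}^n\log(1+\bar\eta_i).$$

On the left, $\log(1+\eta_i)=\min(\xi_i,1)\ge\xi_i-|\xi_i|^s$. On the right, $\log(1+\bar\eta_i)\le\bar\eta_i\le E\xi_i+E|\xi_i|^q+D_i$. □

## 3. The consistency theorem.

**3.1. Statement.** Dependence affects the error through a lag $m_n$, and $n/m_n$ plays the role of the sample size.

THEOREM 3.1. *Assume* (H1) *and* (H4)–(H8). *Let $c>0$, and let $m_n\le n$ be a nondecreasing sequence of positive integers such that*

$$\beta(m_n)^\gamma=O\big(n^{-c(p+3)^2}\big).\tag{3.1}$$

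*Set*

$$\lambda_n=\frac{m_n\log n}{nh_n^p},\qquad e_n=h_n+\sqrt{\lambda_n}+n^{1/s}\lambda_n.$$

*If $h_n\ge n^{-c}$ for large $n$ and $e_n\to0$, then*

$$\sup_{x\in J}|r_n(x)-r(x)|=O(e_n)\quad\text{a.s.}$$

Two choices of the lag give the theorem of [4], with its norming factors.

COROLLARY 3.2 (conditional expectation theorem). *Assume* (H1), (H2), *and* (H4)–(H8). *Then* (1.1) *holds in each of the following cases.*

(i) *The bandwidth satisfies $h_n\to0$ and $h_n\ge n^{-c}$, where $c=\gamma^2/(2(p+3)^2)$, and $\psi_nh_n\to0$.*

(ii) *One has $\beta(n)=O(n^{-A})$ for every $A$ and, for some $\varepsilon>0$, both*

$$\rho_n=h_n+n^\varepsilon\bigg(\frac1{\sqrt{nh_n^p}}+\frac{n^{1/s}}{nh_n^p}\bigg)$$

*and $\psi_n\rho_n$ tend to $0$.*

*The condition on $\beta$ in* (ii) *holds whenever* (H3) *holds with $\mu(n)\ge\log n$ for large $n$.*

Case (i) covers every process satisfying the hypotheses of [4]. This includes the choice of a bounded $\mu(n)$, for which (H3) says nothing.

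**3.2. Kernel estimates.** From now on, $C$ denotes a deterministic constant independent of the sample size, the point, and the bandwidth. To treat $\hat f_n$ and $R_n$ together, let $(w,a)$ be either $(1,f)$ or $(\phi,rf)$, and write

$$g_{x,h}(Z_i)=w(Y_i)K\Big(\frac{X_i-x}h\Big),\qquad S_n(x,h)=\sum_{i=1}^n\big(g_{x,h}(Z_i)-Eg_{x,h}(Z_i)\big).$$

By (H4) and continuity, $K(z)$ and $\|z\|K(z)$ are bounded. By (H7) and (H8), $f$ and $r$ are bounded on $J$.

LEMMA 3.3. *Under* (H4)–(H8), *for $x,x'\in J$, $0<h'\le h\le1$, and $z\in\mathbb R^p$,*

$$|Eg_{x,h}(Z_1)-h^pa(x)|\le Ch^{p+1},\tag{3.2}$$

$$E|g_{x,h}(Z_1)|^q\le Ch^p,\tag{3.3}$$

$$\Big|K\Big(\frac{z-x}h\Big)-K\Big(\frac{z-x'}{h'}\Big)\Big|\le C\sqrt{\frac{h-h'}{h'}}+C\,\frac{\|x-x'\|}{h'}.\tag{3.4}$$

*Proof.* Since $Eg_{x,h}(Z_1)=h^p\int K(y)a(x+hy)\,dy$, (3.2) follows from (H6) and (H7).

Next, $|w|^qK^q\le C(1+|\phi|^s)K$. Taking expectations and using (H5) and (3.2) with $w=1$ gives (3.3).

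Finally, set $y=(z-x)/h$ and $\theta=(h-h')/h'$. The difference $|K(y)-K((1+\theta)y)|$ is at most $C\min(\theta\|y\|,1/\|y\|)\le C\sqrt\theta$. This accounts for replacing $h$ by $h'$. The Lipschitz property of $K$ accounts for replacing $x$ by $x'$. □

**3.3. Proof of Theorem 3.1.** Let $W_i=1+|\phi(Y_i)|$, so that $|g_{x,h}(Z_i)|\le CW_i$. By Birkhoff's theorem,

$$1\le B:=\sup_n\frac1n\sum_{i=1}^nW_i^s<\infty\quad\text{a.s.}$$

For $N=4,8,16,\dots$, we treat all $n\in[N,2N)$ at once. Put $m=m_N$ and $\delta=(2N)^{-c}$, so that $h_n\in[\delta,1]$ when $N$ is large. Choose a grid $G\subset J\times[\delta,1]$ such that each $(x,h)\in J\times[\delta,1]$ has a neighbor $(x',h')\in G$ with

$$\|x-x'\|\le\delta^{p+2},\qquad0\le h-h'\le\delta^{2p+3}.$$

This can be done with $|G|\le C\delta^{-p(p+2)-(2p+3)}=C\delta^{-(p+1)(p+3)}$.

*On the grid.* For each $(x,h)\in G$, apply Lemma 2.2 to $\xi_i=\pm t\,g_{x,h}(Z_i)$, with

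$$t=\min\bigg(N^{-1/s},\sqrt{\frac{m\log N}{Nh^p}}\bigg),\qquad u=\log(N^2|G|)\le C\log N.$$

The total probability of failure is at most $2|G|me^{-u}\le2/N$, which is summable over our values of $N$. Hence a.s. all these inequalities hold for large $N$.

We have $Nt^s\le1$ and, whether $q=2$ or $q=s$, $Nt^qh^p\le m\log N$. By (3.3) and the definition of $B$, each of the first three terms on the right of (2.1) is thus at most $CBm\log N$. Dividing by $t$ yields

$$|S_n(x,h)|\le CB\Big(\sqrt{Nh^pm\log N}+N^{1/s}m\log N\Big)+\Delta_N\quad\text{on }G,\tag{3.5}$$

where $\Delta_N$ is the sum of the variables $D_i/t$ over $i<2N$, all grid points, and both signs. By (3.1),

$$E\Delta_N\le CN|G|\beta(m)^\gamma\le CN\delta^{2(p+3)}.$$

The series $\sum_N\Delta_N/(N\delta^{p+1})$ therefore has finite mean. So a.s. $\Delta_N\le N\delta^{p+1}$ for large $N$.

*Off the grid.* Let $x\in J$. By (3.4), moving $(x,h_n)$ to its neighbor $(x',h')$ changes $g_{x,h_n}(Z_i)$ by at most $C\delta^{p+1}W_i$. It thus changes $S_n$ by at most $CBN\delta^{p+1}$. Apply (3.5) at $(x',h')$ and use $N\le n$, $m\le m_n$, and $\delta\le h'\le h_n$. We obtain, a.s. for large $n$,

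$$\sup_{x\in J}|S_n(x,h_n)|\le CB\,nh_n^p\,e_n.$$

*The ratio.* With (3.2), this shows that $\hat f_n-f$ and $R_n-rf$ are a.s. $O(e_n)$, uniformly on $J$. In particular, $\hat f_n\ge\frac12\inf_Jf>0$ on $J$ for large $n$. The theorem follows from

$$r_n-r=\frac{(R_n-rf)-r(\hat f_n-f)}{\hat f_n}.\qquad\square$$

**3.4. Proof of Corollary 3.2.** (i) By monotonicity and (H2), $\beta(m)\le C/m$. Thus $m_n=\lceil n^{\gamma/2}\rceil$ satisfies (3.1). Since $c(p+2)<\gamma/2$,

$$\lambda_n\le n^{1/s}\lambda_n\le2n^{cp-\gamma/2}\log n=O(n^{-2c})=O(h_n^2).$$

Hence $e_n=O(h_n)$.

(ii) The condition $\rho_n\to0$ forces $\varepsilon<1/2$ and $h_n\ge n^{-1/p}$ for large $n$. Take $c=1/p$ and $m_n=\lceil n^{\varepsilon/2}\rceil$. Then (3.1) holds and $e_n=O(\rho_n)$.

For the last assertion, (H3) and the inequality $(1+v)^\mu\ge\mu v$ give $\beta(\alpha)\le(C/\mu)^{\mu+1}$. If $\mu\ge\log n$, then for every $A>0$ and all large $n$ we have $\beta(n)\le\beta(\alpha)\le e^{-A\mu}\le n^{-A}$. □

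**3.5. Application to NL-means.** The NL-means kernel is proportional to $\exp(-\sum_jk_jz_j^2)$, with weights $k_j>0$, and it satisfies (H4) and (H6). Take $\phi(y)=y$. Under the conditions of Corollary 3.2, $r_n(X_i)-r(X_i)\to0$ a.s., uniformly over the pixels whose window $X_i$ lies in $J$. For completeness, we recall the standard reason why this limit is optimal, which is Theorem 5.6 of [4].

PROPOSITION 3.4. *Let the observed image be $V=U+N_1+\kappa(U)N_2$. Assume that the fields $U,N_1,N_2$ are independent, that each noise has independent centered values, and that $U$, $\kappa(U)$, $N_1$, $N_2$ are square integrable at each pixel. Then $E[V(i)\mid X_i]=E[U(i)\mid X_i]$. Among all functions of $X_i$, this one minimizes the mean square error to $U(i)$, both conditionally on $X_i$ and unconditionally.*

*Proof.* The window $X_i$ omits the pixel $i$, so $N_1(i)$ and $N_2(i)$ are independent of $(U,X_i)$. Thus $E[V(i)\mid U,X_i]=U(i)$, which gives the equality. For any function $b$,

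$$E[(U(i)-b(X_i))^2\mid X_i]=\mathrm{Var}(U(i)\mid X_i)+\big(E[U(i)\mid X_i]-b(X_i)\big)^2,$$

and both minimality statements follow. □

## 4. Discussion and comparison.

**4.1. Comparison of the proofs.** The bias estimate, the use of a grid, and the ratio identity are common to our proof and the blocking proofs. Table 1 shows what happens to the other steps.

TABLE 1. *The probabilistic steps of the two methods.*

| Task | Blocking method | Present proof |
|---|---|---|
| Unbounded $\phi(Y)$ | Truncate, then control the discarded part and its mean | $\min(\xi,1)\ge\xi-\lvert\xi\rvert^s$ and Birkhoff's theorem |
| Size of the fluctuations | Sum the covariances within a block | The moment (3.3) of one observation |
| Dependence | Couple the blocks, or factorize their exponential moments | Divide by a conditional mean, then use Lemma 2.1 |
| Concentration | A Bernstein-type bound for the blocks | Ville's inequality |

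The third row explains why (H3) is not needed. Factorizing the expectation of a product of $\mu$ exponentials creates an error in which the mixing coefficient is multiplied by a quantity exponential in $\mu$, and (H3) compensates for this. In Lemma 2.2 the products are exact martingales. Mixing is used only after taking logarithms, where its cost is additive.

The grid in $h$ and the dyadic values of $N$ let a small power of $N$ suffice in the summability arguments. They also make the exceptional null set independent of the sequence $(h_n)$. Theorem 3.1 therefore remains true for bandwidths chosen from the data, provided that they satisfy its conditions a.s.

**4.2. Comparison of the rates.** Suppose that $\beta$ decreases faster than every power, as (H3) implies once there are at least $\log n$ pairs of blocks. Exponential bounds which use only the sup norm of $\phi$, truncated at a level at least $n^{1/s}$, or only the sup norm of the summands, lead at best to errors of the respective orders

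$$h_n+\frac{n^{1/s}}{\sqrt{nh_n^p}}\qquad\text{and}\qquad h_n+\frac1{\sqrt n\,h_n^p}.$$

Whenever these tend to zero, Corollary 3.2(ii) recovers the first for every $s>1$ and the second for $s>2$, with no logarithmic factor.

- For the first, take $\varepsilon=1/s$. Then $\rho_n=h_n+b_n+b_n^2$, where $b_n=n^{1/s}(nh_n^p)^{-1/2}$.
- For the second, take $\varepsilon=\min(\frac18,\frac12-\frac1s)$. The last term of $\rho_n$ is at most $n^{-1/2}h_n^{-p}$. So is the middle term if $h_n^p\le n^{-2\varepsilon}$. Otherwise the middle term is at most $n^{2\varepsilon-1/2}\le n^{-2\varepsilon}\le h_n$.

If $s\ge p+2$ and $h_n=n^{-1/(p+2)}$, the same corollary allows $\psi_n=n^\theta$ for every $\theta<1/(p+2)$. The value $1/(p+2)$ is the minimax exponent for Lipschitz regression from independent data [15].

For geometric mixing, Theorem 3.1 applies with $m_n$ of order $\log n$. For independent or finitely dependent data, it applies with bounded $m_n$ and gives the usual term $(\log n/(nh_n^p))^{1/2}$.

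## Appendix.

We restate the hypotheses of [4] with their original numbering. The norm on $\mathbb R^p$ is the maximum norm. The kernel is nonnegative and not identically zero. It is integrable by (H6), and we normalize it by $\int K=1$, which does not change $r_n$.

(H1) The sequence $Z_i=(X_i,Y_i)$, $i\ge1$, is strictly stationary.

(H2) $\sum_m\beta(m)<\infty$.

(H3) For some positive integers $\alpha=\alpha(n)$, with $\mu=\mu(n)=\lfloor n/(2\alpha)\rfloor\ge1$,
$$\limsup_n\big[1+6e^{1/2}\beta(\alpha)^{1/(\mu+1)}\big]^\mu<\infty.$$

(H4) $\|z\|^pK(z)\to0$ as $\|z\|\to\infty$.

(H5) For some $s>1$, $E|\phi(Y)|^s<\infty$ and $\sup_x\int|\phi(y)|^sf_{XY}(x,y)\,dy<\infty$. Here $\phi$ is Borel and $f_{XY}$ is the density of $(X,Y)$.

(H6) $K$ is Lipschitz and $\int\|z\|K(z)\,dz<\infty$.

(H7) For $a=f$ and $a=rf$, one has $|a(x)-a(x')|\le C(x)\|x-x'\|$ for all $x,x'\in\mathbb R^p$, with $\sup_{x\in J}C(x)<\infty$.

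(H8) The set $J\subset\mathbb R^p$ is compact and $\inf_Jf>0$.
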